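\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\id}{id}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathrm{D}}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A short proof of global convergence for the modified Armijo line search on Riemannian submanifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The modified Armijo line search of Sato, Yamakawa, and Aihara saves retractions by screening each trial step with a Euclidean test.
This paper gives a short, self-contained proof of their global convergence theorem.
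The proof selects a single trial step that passes both tests strictly at a limit of the iterates and search directions; by continuity, the same step passes nearby.
It needs no Lipschitz estimate, no mean value theorem, and no case distinction on the step lengths, and it shows that every accumulation point in the manifold is stationary.
As in the original proof, the bounded sequence of iterates must accumulate at a point of the manifold.
This is automatic for closed submanifolds, and a one-dimensional example shows that the theorem is false if the requirement is dropped.
\end{abstract}

\noindent\textbf{Keywords:} Riemannian optimization $\cdot$ Armijo line search $\cdot$ retraction $\cdot$ global convergence

\section{Introduction}\label{sec:intro}
This paper concerns line search methods for minimizing a function $f$ on a Riemannian submanifold $\M$ of $\R^n$.
Such a method moves from $x_k$ to $R_{x_k}(\alpha_kp_k)$, where $R$ is a retraction, $p_k$ is a descent direction, and the step length $\alpha_k$ is usually found by Armijo backtracking~\cite{AMS}.
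Because retractions can be expensive, Sato, Yamakawa, and Aihara~\cite{SYA} first test a trial step $t$ at the point $x_k+tp_k$, and compute $R_{x_k}(tp_k)$ only if that test is passed.
Their main theorem states that the resulting method satisfies $\liminf_{k\to\infty}\|\grad f(x_k)\|=0$.

Three kinds of argument are in use for results of this type.
The first applies the mean value theorem to the last rejected step.
It appears in~\cite[Theorem~4.3.1]{AMS} and, recently, in~\cite[Section~3]{XW}.
The second bounds the step lengths from below through a Lipschitz-type estimate for $f\circ R_x$, which must itself be proved uniformly in $x$~\cite[Lemmas~4 and~7]{BAC}.
The proof in~\cite{SYA} combines the two, using a Lipschitz estimate for the Euclidean test and the mean value theorem for the Riemannian one.

The third argument is the most elementary and the closest to ours.
It was used for multicriteria steepest descent by Fliege and Svaiter~\cite{FS} and, on manifolds, by Bento, Ferreira, and Oliveira~\cite[Theorem~10]{BFO}.
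One extracts a limit of the step lengths and distinguishes whether it is positive or zero.
If it is zero, every fixed trial step is eventually rejected.
One then passes to the limit in these rejected inequalities, first in the iteration number and afterwards in the trial step.

We take from~\cite{FS,BFO} the idea of holding a trial step fixed, but we choose that step at the limit point before returning to the iterates.
The proposition that makes backtracking terminate already supplies a suitable step.
As a result, the limit of the step lengths, the two cases, and the iterated limit all disappear, and no rejected step is examined.
Preserving a strict Armijo inequality by continuity is itself a classical device, which we recall from Polak's analysis of methods with continuous direction maps~\cite{Polak}.
We claim no novelty for it.
Our contribution is to apply it to the pair $(x_k,p_k)$ and to both tests at once, so that the theorem of~\cite{SYA} follows in a few lines from the termination of the line search.

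Section~\ref{sec:pre} fixes the notation, and Section~\ref{sec:armijo} recalls the algorithm.
Section~\ref{sec:conv} contains the proof.
Section~\ref{sec:ex} gives two examples concerning the assumptions, neither of which is needed for the proof, and Section~\ref{sec:end} offers closing comments.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation and terminology}
Throughout, $f\colon\R^n\to\R$ is continuously differentiable, and $\M$ is a smooth embedded submanifold of $\R^n$ with the induced inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$.
We view the tangent bundle $T\M=\{(x,p)\mid x\in\M,\ p\in T_x\M\}$ as a subset of $\R^n\times\R^n$.
Let $P_x$ be the orthogonal projection onto $T_x\M$.
The Riemannian gradient is $\grad f(x)=P_x\nabla f(x)$, so that
\begin{equation}\label{eq:grad}
\langle\grad f(x),p\rangle=\langle\nabla f(x),p\rangle\qquad\text{for }(x,p)\in T\M.
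\end{equation}
A point $x\in\M$ is \emph{stationary} if $\grad f(x)=0$.

Locally, $P_x=J(J^\top J)^{-1}J^\top$, where $J$ is the Jacobian of a parametrization of $\M$.
Thus $P_x$ depends continuously on $x\in\M$, and so does $\grad f(x)$.
For the same reason, $T\M=\{(x,p)\in\M\times\R^n\mid P_xp=p\}$ is closed in $\M\times\R^n$.

\subsection{Retractions}
A \emph{retraction}~\cite{AMS} is a smooth map $R\colon T\M\to\M$, $(x,p)\mapsto R_x(p)$, with $R_x(0)=x$ and $\D R_x(0)=\id_{T_x\M}$.
Only two consequences of this definition will be used:
\begin{description}
\item[{\rm (R1)}] $R$ is continuous.
\item[{\rm (R2)}] For each fixed $(x,p)\in T\M$, we have $R_x(tp)=x+tp+o(t)$ as $t\downarrow0$.
\end{description}

\section{Modified Armijo line search}\label{sec:armijo}
Algorithm~\ref{alg} restates~\cite[Algorithm~3]{SYA}.
Here $g_k\coloneqq\grad f(x_k)$, and $H_k$ is a self-adjoint linear operator on $T_{x_k}\M$.

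\begin{algorithm}[ht]
\caption{Descent method with the modified Armijo line search~\cite{SYA}}\label{alg}
\begin{algorithmic}[1]
\Require $\beta,\tau\in(0,1)$, $\bar\alpha>0$, and $x_0\in\M$.
\For{$k=0,1,2,\ldots$}
\State Solve $H_k[p_k]=-g_k$ for $p_k\in T_{x_k}\M$. \Comment{Step 1}
\For{$t=\bar\alpha,\ \beta\bar\alpha,\ \beta^2\bar\alpha,\ldots$} \Comment{Step 2}
\If{$f(x_k+tp_k)\le f(x_k)+\tau t\langle g_k,p_k\rangle$}
\If{$f(R_{x_k}(tp_k))\le f(x_k)+\tau t\langle g_k,p_k\rangle$}
\State Put $\alpha_k\coloneqq t$ and leave the inner loop.
\EndIf
\EndIf
\EndFor
\State Put $x_{k+1}\coloneqq R_{x_k}(\alpha_kp_k)$. \Comment{Step 3}
\EndFor
\end{algorithmic}
\end{algorithm}

The order of the two tests affects the cost of Step~2 but not its output, so we merge them.
Let $S\coloneqq\{\bar\alpha,\beta\bar\alpha,\beta^2\bar\alpha,\ldots\}$.
For $t>0$ and $(x,p)\in T\M$, define
\[
\Phi_t(x,p)\coloneqq\max\{f(x+tp),\,f(R_x(tp))\}-f(x)-\tau t\langle\grad f(x),p\rangle .
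\]
By (R1), each $\Phi_t$ is continuous on $T\M$.
Step~2 now reads
\begin{equation}\label{eq:step}
\alpha_k=\max\{t\in S\mid\Phi_t(x_k,p_k)\le0\}.
\end{equation}

\section{Global convergence of Algorithm~\ref{alg}}\label{sec:conv}
The hypotheses of~\cite{SYA}, with their original labels, are the following.
\begin{assumption}\label{ass}
~
\begin{description}
\item[{\rm (A1)}] $\nabla f$ is Lipschitz continuous on $\R^n$.
\item[{\rm (A2)}] The iterates $x_k$ form a bounded sequence.
\item[{\rm (A3)}] For some $\nu,\rho>0$, we have $\nu\|u\|^2\le\langle H_k[u],u\rangle\le\rho\|u\|^2$ for all $k$ and all $u\in T_{x_k}\M$.
\end{description}
\end{assumption}
We will not need (A1).
The role of (A2) is to provide an accumulation point $x^*$.
The proof in~\cite{SYA} goes on to use $R_{x^*}$ and $T_{x^*}\M$, and so it tacitly takes $x^*$ to lie in $\M$.
This holds whenever $\M$ is closed in $\R^n$, or whenever ``bounded'' is understood as ``contained in a compact subset of $\M$.''
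We state the requirement explicitly, because the theorem is false without it (Section~\ref{sec:counter}).

As in~\cite{SYA}, we consider runs with $g_k\neq0$ for every $k$, since otherwise a stationary point has been reached.

\subsection{Well-definedness of Algorithm~\ref{alg}}
Under (A3), the self-adjoint operator $H_k$ is invertible, and the eigenvalues of $H_k^{-1}$ lie in $[1/\rho,1/\nu]$.
Step~1 therefore gives $p_k=-H_k^{-1}[g_k]$, with
\begin{equation}\label{eq:dir}
\|p_k\|\le\|g_k\|/\nu,\qquad\langle g_k,p_k\rangle\le-\|g_k\|^2/\rho<0.
\end{equation}
Step~2 terminates by the next proposition, which is the usual termination argument for backtracking (cf.~\cite[Proposition~8]{BFO} and~\cite[Proposition~4]{Olikier}).

\begin{proposition}\label{prop}
If $(x,p)\in T\M$ and $d\coloneqq\langle\grad f(x),p\rangle<0$, then $\Phi_t(x,p)<0$ for some $t\in S$.
\end{proposition}
\begin{proof}
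By the differentiability of $f$ at $x$, (R2), and~\eqref{eq:grad}, both $f(x+tp)$ and $f(R_x(tp))$ are of the form $f(x)+td+o(t)$ as $t\downarrow0$.
Hence $\Phi_t(x,p)=(1-\tau)td+o(t)$, which is negative for all small $t\in S$.
\end{proof}

\subsection{Global convergence of Algorithm~\ref{alg}}
Convergence follows by applying the same proposition once more, this time at a limit.

\begin{theorem}\label{thm}
Under {\rm (A3)}, every accumulation point $x^*\in\M$ of $\{x_k\}$ is stationary.
\end{theorem}
\begin{proof}
The second test in Step~2 and~\eqref{eq:dir} give
\begin{equation}\label{eq:dec}
f(x_{k+1})-f(x_k)\le\tau\alpha_k\langle g_k,p_k\rangle<0.
\end{equation}
Thus $\{f(x_k)\}$ is decreasing, and it converges because it accumulates at $f(x^*)$.

Let $x_k\to x^*$ along an infinite index set $\K$.
By~\eqref{eq:dir}, $\{p_k\}_{k\in\K}$ is bounded, so after shrinking $\K$ we have $(x_k,p_k)\to(x^*,p^*)\in T\M$ along $\K$.
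Suppose that $\grad f(x^*)\ne0$.
Then~\eqref{eq:dir} yields
\[
d\coloneqq\langle\grad f(x^*),p^*\rangle\le-\|\grad f(x^*)\|^2/\rho<0,
\]
and Proposition~\ref{prop} provides $t\in S$ with $\Phi_t(x^*,p^*)<0$.
By continuity, $\Phi_t(x_k,p_k)<0$ for all large $k\in\K$.
For these $k$, we have $\alpha_k\ge t$ by~\eqref{eq:step}, and hence, by~\eqref{eq:dec},
\[
f(x_{k+1})-f(x_k)\le\tau t\langle g_k,p_k\rangle.
\]
Letting $k\to\infty$ in $\K$ gives $0\le\tau td<0$, a contradiction.
\end{proof}

The first assertion below is the main theorem of~\cite{SYA}, and the second sharpens its conclusion.

\begin{corollary}\label{cor}
Suppose that {\rm (A2)} and {\rm (A3)} hold.
If at least one accumulation point of $\{x_k\}$ lies in $\M$, then
\[
\liminf_{k\to\infty}\|\grad f(x_k)\|=0.
\]
If all of them do, in particular if $\M$ is closed, then $\lim_{k\to\infty}\|\grad f(x_k)\|=0$.
\end{corollary}
\begin{proof}
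By Theorem~\ref{thm} and the continuity of $\grad f$, we have $g_k\to0$ along any subsequence of $\{x_k\}$ that converges in $\M$.
Under the first hypothesis, such a subsequence exists.
Under the second, by (A2), every subsequence contains one.
\end{proof}

\begin{remark}
One branch of the proof in~\cite{SYA}, namely $\inf_k\alpha_k>0$, uses no accumulation point.
That situation is immediate here as well.
By~\eqref{eq:dir} and~\eqref{eq:dec}, we have $\tau\alpha_k\|g_k\|^2/\rho\le f(x_k)-f(x_{k+1})$, and the right-hand side tends to $0$ under (A2).
Hence every run to which the original proof applies is covered.
\end{remark}

\section{Examples}\label{sec:ex}

\subsection{Iterates that accumulate only outside the manifold}\label{sec:counter}
Let $\M=(0,\infty)\subset\R$ and $R_x(p)=xe^{p/x}$.
These are the manifold of positive definite matrices and the retraction used in the experiments of~\cite{SYA}, in size $1\times1$.
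Take $f(x)=x$ and $H_k=\id$, so that (A1) and (A3) hold and $p_k=-1$.
Step~2 terminates by Proposition~\ref{prop}, and
\[
0<x_{k+1}=x_ke^{-\alpha_k/x_k}<x_k.
\]
The iterates are therefore bounded in $\R$, yet $\grad f(x_k)=1$ for all $k$.
Thus, on a submanifold that is not closed, boundedness in the ambient space alone does not imply the conclusion, and the requirement $x^*\in\M$ cannot simply be deleted.

\subsection{A map with no uniform interval of acceptable steps}
The mean value and Lipschitz arguments both rest on the fact that \emph{all} sufficiently small steps are accepted, uniformly near a given point and descent direction.
Our proof does not rely on this fact, even implicitly.
To see this, let $\M=\R$, $f(x)=x$, and
\[
R_x(p)\coloneqq x+p-\frac{4x^2p^3}{(x^2+p^2)^2},\qquad R_0(0)\coloneqq0.
\]
The fraction is at most $|p|$ in absolute value, which gives (R1).
It vanishes for $x=0$ and is $O(|p|^3)$ for fixed $x\neq0$, which gives (R2).
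The proof of Theorem~\ref{thm} therefore applies unchanged, although $R$ is not smooth.
However, $R_x(-x)=x$, so at any $x>0$ the step $t=x$ in the direction $p=-1$ is rejected.
Arbitrarily small steps are thus rejected arbitrarily close to the nonstationary point $0$.

\section{Concluding remarks}\label{sec:end}
We derived the global convergence of the method of~\cite{SYA} from two facts: some trial step passes both Armijo tests strictly along any descent direction, and strict inequalities survive small perturbations.
The only expansion of $f$ in the proof is the one already needed to show that backtracking terminates.
The argument also removes the Lipschitz assumption and, on closed submanifolds, replaces the lower limit of the gradient norms by a full limit.

\end{document}
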